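# Mesa-optimization by averaging in the residual stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causally masked linear Transformer can solve a regularized least-squares problem on every prefix of its input at once. This theorem of von Oswald et al. underlies their account of in-context learning. Its proof stores the iterate of a linear solver in the tokens, and so needs an additional mechanism to shrink that iterate at every layer. Here we give a proof with no such mechanism. The residual stream adds up attention outputs, and each layer forms its query from their average. Subtracting the formulas for two consecutive queries then proves the theorem. The network has one head per layer and no MLPs, biases or positional encodings, and a single choice of weights converges on every input sequence.

---

Transformers can learn from examples in their context while their weights stay fixed [1]. One explanation is that the forward pass runs an optimization algorithm, known as a mesa-optimizer. For instance, a linear attention layer can take a gradient step on a regression loss [2]. Under a causal mask, however, stacking these layers does not in general lead to the least-squares solution [3]. The main theoretical result of von Oswald et al. [4, Proposition 2], which we call the multi-layer theorem, shows that a different stack does reach the regularized solution, at all time steps in parallel.

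Their proof turns a Neumann series into a Richardson iteration [5], adds an optional momentum term, and stores two successive iterates in each token. Attention supplies the matrix-vector product in each step. The step also adds scalar multiples of the stored iterates, one of which comes from the regularizer, and weights for these additions are not given. Related constructions for ridge regression use a richer architecture or input. Guo et al. [6] treat all prefixes of bounded data with normalized ReLU attention, positional encodings and three heads per gradient step. Hagiwara [7] places an identity matrix in the input and gives the regularizer a head of its own. For kernel ridge regression, Kang et al. [8] add a learnable skip connection, and Yan et al. [9] use MLPs.

In this paper, we observe that the iterate does not have to be stored. It is needed only as a query, and a query projection can rescale what it reads. We therefore store a plain sum of attention outputs, which a residual connection computes anyway. The resulting algorithm is an instance of regularized dual averaging [10, 11]. Its analysis takes one subtraction and one eigenvalue bound, and uses no result from these works.

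## Results

Let $s_1,\dots,s_T\in\mathbb R^{n}$ be a sequence of observations, and put $s_0=0$. We write $\mu=1/\lambda$ for the regularization parameter of [4]. The mesa-objective at time $t$ is

$$
\bar L_t(\Phi)=\frac12\sum_{i=1}^{t-1}\|s_{i+1}-\Phi s_i\|^2+\frac\mu2\|\Phi\|_{\mathrm F}^2 .
$$

Define

$$
G_t=\sum_{i=1}^t s_{i-1}s_{i-1}^\top,\qquad C_t=\sum_{i=1}^t s_is_{i-1}^\top,\qquad A_t=G_t+\mu I,\qquad H_t^*=A_t^{-1}.
$$

Then $\nabla\bar L_t(\Phi)=\Phi A_t-C_t$. When $A_t$ is positive definite, as it is for every $\mu>0$, the unique minimizer is $\Phi_t^*=C_tH_t^*$. Unmarked norms are Euclidean for vectors and spectral for matrices.

A causally masked linear self-attention layer with one head updates all tokens by

$$
e_t\;\leftarrow\;e_t+\sum_{i=1}^t (W_Ve_i)\,(W_Ke_i)^\top(W_Qe_t),\tag{1}
$$

where $W_V$ includes the output projection. The multi-layer theorem makes two claims about deep linear attention on suitably constructed tokens. First, there are weights whose forward pass approximates $H_t^*s_t$ for all $t$ in parallel, with an error that decreases with depth. Second, in the limit of many layers the network minimizes $\bar L_t$, in the sense that it predicts $\Phi_t^*s_t$.

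### Averaging attention outputs yields a mesa-optimizer

Suppose that $\mu>0$. The vector $H_t^*s_t$ is the solution of $q=\lambda(s_t-G_tq)$. A head whose keys and values are the vectors $s_{i-1}$ answers a query $q$ with $G_tq$. This suggests that layer $k$ should use the query $\lambda(s_t-m_t/k)$, where $m_t$ is the sum of the answers obtained so far. This is our construction, up to an optional damping constant $c\ge0$.

The tokens have four channels,

$$
e_t=[\,y_t,\;m_t,\;s_t,\;s_{t-1}\,],\qquad\text{with } y_t=m_t=0\text{ at the input.}
$$

Put $d_k=c+k\mu$. In a network of depth $N$, layer $k=1,\dots,N$ uses the linear maps

$$
W_Qe_t=\frac{k\,s_t-m_t}{d_k},\qquad W_Ke_t=s_{t-1},\qquad
W_Ve_t=\begin{cases}[\,0,\;s_{t-1},\;0,\;0\,],&k<N,\\[2pt] [\,s_t,\;0,\;0,\;0\,],&k=N.\end{cases}\tag{2}
$$

We denote by $q_t^k$ the query of layer $k$ at position $t$, and set $q_t^0=0$. It is the same for all depths $N\ge k$. Its error is $\varepsilon_t^k=\|q_t^k-H_t^*s_t\|$.

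**Proposition 1 (Multi-layer mesa-optimizer by averaging).** *Let $\mu>0$ and $c\ge0$. For every sequence and every $t$, the network (2) has the following properties.*

*(i) At every layer $k$ with $d_{k-1}\ge\|G_t\|$,*

$$
\varepsilon_t^k\le\frac{d_{k-1}}{d_k}\,\varepsilon_t^{k-1}.
$$

*Hence $q_t^k\to H_t^*s_t$. If $c\ge\|G_T\|$, the error contracts at every layer and every position, and $\varepsilon_t^k\le\frac{c}{c+k\mu}\|H_t^*s_t\|$.*

*(ii) The output is $y_t=\Phi_t^Ns_t$, where $\Phi_t^N$ is the result of $N$ gradient descent steps on $\bar L_t$ from $0$, with learning rates $1/d_1,\dots,1/d_N$. As $N\to\infty$, $\Phi_t^N$ converges to the minimizer $\Phi_t^*$.*

Proposition 1, proven in *Methods*, gives both claims of the multi-layer theorem. The approximation $q_t^N$ is a linear read-out of the final token, and a change of token coordinates makes it one of the channels (see *Methods*).

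Convergence requires no bound on the data. A bound is used only to make the error decrease from the very first layer. We show in *Methods* that no choice of weights achieves this on all sequences while also converging.

### Weighted averages give geometric rates and allow any real regularizer

The statement in [4] lets $\mu$ be any real number. We cover this range, and also obtain geometric convergence, by weighting the average. The only assumption is that $H_t^*$ exists, that is, that the smallest singular value $\sigma_t$ of $A_t$ is positive.

**Proposition 2 (Arbitrary learning rates).** *Let $\mu\in\mathbb R$, and let $\eta_1,\eta_2,\dots$ be real numbers with $\mu\eta_k\ne1$. After changing only the scalar coefficients in (2), we have, for every sequence and every $t$ with $\sigma_t>0$,*

$$
q_t^k-H_t^*s_t=(I-\eta_kA_t)\,(q_t^{k-1}-H_t^*s_t).\tag{3}
$$

*In each of the following cases, $q_t^N\to H_t^*s_t$ and $y_t\to\Phi_t^*s_t$ as $N\to\infty$.*

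*(a) The matrix $A_t$ is positive definite, and $\eta_k=1/b$ with $b>\|G_T\|+\mu$. Here $\varepsilon_t^k\le(1-\sigma_t/b)\,\varepsilon_t^{k-1}$ at every layer.*

*(b) The matrix $A_t$ is merely invertible, and $\eta_{2j-1}=-\eta_{2j}=(c+j)^{-1/2}$ with $c\ge\mu^2$. Here $\varepsilon_t^{2j}\le\bigl(1-\frac{\sigma_t^2}{c+j}\bigr)\varepsilon_t^{2j-2}$ whenever $c+j\ge\|A_t\|^2$, and so for every pair of layers if $c$ is large enough.*

If $A_t$ has a negative eigenvalue, then $\bar L_t$ is unbounded below, and $\Phi_t^*=C_tH_t^*$ is only its stationary point. Each claim of the multi-layer theorem therefore holds wherever it is meaningful.

## Discussion

We have proved the multi-layer theorem with one recursion, read directly off the weights. The proof has no series expansion, no momentum channel, no normalization of the data and no separate one-step proposition. Most importantly, it has no token-wise additions to implement. These additions remain in the argument of [4] even when momentum is dropped, and a layer of the form (1) does not supply them: its increment is cubic in the tokens, while the additions are linear. In our construction the regularizer enters only through the denominator $c+k\mu$. This is also why the extra heads, inputs and connections of [6–9] are not needed for this theorem.

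We keep two ideas from [4]. Keys that never change give position $t$ access to $G_t$ at every depth, and a last layer with values $s_i$ turns a preconditioned input into a prediction. The numerical method is also known. It is regularized dual averaging [10, 11] on a quadratic, or equivalently Richardson iteration [5] with decreasing steps. Writing an $\ell_2$-regularized iterate as a rescaled sum of gradients is familiar from Pegasos [12], and related exchanges of regularization for averaging or rescaling appear in [13, 14]. Our contribution is the observation that dual averaging has the structure of a residual attention stack: the residual stream holds the sum, and the query projection recovers the iterate. We have not found this observation in earlier work.

Like the original theorem, our results concern what a Transformer can represent in exact arithmetic. The channel $m_t$ can grow linearly with depth in Proposition 1, and exponentially in Proposition 2(a). We make no claim that training finds these weights.

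## Methods

### Proof of Proposition 1

Fix $t$ and drop it from the notation. No layer writes to the last two channels. By (1) and (2), layer $k<N$ therefore adds $Gq^k$ to $m$, and layer $N$ writes $Cq^N$ to $y$. Since $q^0=0$, the definition of the query reads

$$
d_kq^k=\sum_{j=1}^{k}\bigl(s-Gq^{j-1}\bigr)\qquad(k\ge0).\tag{4}
$$

Subtract the same equation for $k-1$, and use $d_{k-1}=d_k-\mu$. This gives $d_k(q^k-q^{k-1})=s-Aq^{k-1}$, that is,

$$
q^k-H^*s=(I-A/d_k)\,(q^{k-1}-H^*s).\tag{5}
$$

The matrix $G$ is positive semidefinite and $I-A/d_k=(d_{k-1}I-G)/d_k$. Hence

$$
\|I-A/d_k\|\le d_{k-1}/d_k\qquad\text{whenever } d_{k-1}\ge\|G\|.\tag{6}
$$

As $d_k\to\infty$, this holds for all large $k$. The bounds telescope, so $R_k:=\prod_{j=1}^k(I-A/d_j)\to0$. If $c\ge\|G_T\|$, then (6) holds for all $k\ge1$ and all $t$, because $G_t\preceq G_T$, and so $\|R_k\|\le c/d_k$. By (5) we have $q^k-H^*s=-R_kH^*s$, which proves (i).

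Since $R_N$ commutes with $H^*$, the output is $Cq^N=\Phi^*(I-R_N)s$. Since $\nabla\bar L(\Phi)=(\Phi-\Phi^*)A$, a gradient step with learning rate $1/d_k$ multiplies $\Phi-\Phi^*$ on the right by $I-A/d_k$. Starting from $0$, it follows that $\Phi^N=\Phi^*(I-R_N)$, which tends to $\Phi^*$. This proves (ii). ∎

### Proof of Proposition 2

Now set $d_0=1$, $d_k=d_{k-1}/(1-\mu\eta_k)$ and $w_k=\eta_kd_k$. Then $d_k\ne0$ and $d_{k-1}=d_k-\mu w_k$. In (2), replace $k\,s_t$ by $(w_1+\dots+w_k)s_t$, and multiply the values of layer $k<N$ by $w_{k+1}$. Equation (4) becomes

$$
d_kq^k=\sum_{j=1}^k w_j\bigl(s-Gq^{j-1}\bigr).
$$

The same subtraction gives $d_k(q^k-q^{k-1})=w_k(s-Aq^{k-1})$, which is (3).

In case (a), the eigenvalues of $A$ lie in $[\sigma,b]$, so $\|I-A/b\|\le1-\sigma/b$.

In case (b), layers $2j-1$ and $2j$ together multiply the error vector by $I-A^2/(c+j)$. This matrix has norm at most $1-\sigma^2/(c+j)$ once $c+j\ge\|A\|^2$. The harmonic series diverges, so $\varepsilon^{2j}\to0$. The learning rates are bounded, so (3) gives $\varepsilon^{2j+1}\to0$ as well.

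Both schedules satisfy $\mu\eta_k<1$, as required, and in both cases $y=Cq^N\to CH^*s=\Phi^*s$. ∎

### Placing the approximation in a token channel

Fix the depth $N$. Let $B$ be the linear map on tokens that replaces the second channel by the query of layer $N$ and keeps the other channels. It is invertible, because that query contains $m_t$ with the nonzero coefficient $-1/d_N$. In every layer, replace $(W_Q,W_K,W_V)$ by $(W_QB^{-1},W_KB^{-1},BW_VB^{-1})$. By (1), the new network carries $Be_t$ wherever the old one carried $e_t$. For the weights (2), it thus maps

$$
\bigl[\,0,\;\tfrac{N}{d_N}s_t,\;s_t,\;s_{t-1}\bigr]\quad\text{to}\quad\bigl[\,\Phi_t^Ns_t,\;q_t^N,\;s_t,\;s_{t-1}\bigr].
$$

For Proposition 2, replace the numerator $N$ by $w_1+\dots+w_N$.

### Decrease from the first layer requires a bound on the data

This remark is not used in the proofs above. Take $\mu>0$, $n=1$, $t=2$ and $(s_1,s_2)=(u,1)$. The target is $f(u)=1/(u^2+\mu)$. Consider any family of linear attention networks with data-independent weights, tokens that are affine in the data, and linear read-outs. The approximation at depth $k$ is then a polynomial $p_k(u)$.

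Suppose that the error is nonincreasing in $k$ for every $u\in\mathbb R$. Then $|p_k|\le|p_1|+2/\mu$ on $\mathbb R$, so the degrees of the $p_k$ are bounded. By Lagrange interpolation, a pointwise limit of polynomials of bounded degree is a polynomial. Since $f$ is not a polynomial, the $p_k$ cannot converge to $f$ everywhere.

## References

1. T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.
2. J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023. arXiv:2212.07677.
3. N. Ding, T. Levinboim, J. Wu, S. Goodman and R. Soricut. CausalLM is not optimal for in-context learning. *ICLR*, 2024. arXiv:2308.06912.
4. J. von Oswald, M. Schlegel, A. Meulemans et al. Uncovering mesa-optimization algorithms in Transformers. arXiv:2309.05858, 2023.
5. L. F. Richardson. The approximate arithmetical solution by finite differences of physical problems involving differential equations, with an application to the stresses in a masonry dam. *Phil. Trans. R. Soc. A* 210, 1911.
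6. T. Guo, W. Hu, S. Mei, H. Wang, C. Xiong, S. Savarese and Y. Bai. How do Transformers learn in-context beyond simple functions? A case study on learning with representations. arXiv:2310.10616, 2023.
7. K. Hagiwara. An extension of linear self-attention for in-context learning. arXiv:2503.23814, 2025.
8. G. Kang, C. J. Lee and X. Cheng. Transformers can learn posterior predictive distributions in-context. *ICML*, 2026. arXiv:2605.26713.
9. M. Yan, D. Li, C. Kulick and S. Tang. Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475, 2026.
10. Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming* 120, 2009.
11. L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR* 11:2543–2596, 2010.
12. S. Shalev-Shwartz, Y. Singer, N. Srebro and A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Mathematical Programming* 127, 2011.
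13. G. Neu and L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. *COLT*, 2018. arXiv:1802.08009.
14. Z. Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
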